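# SHARP LIMITS OF SUCCESSIVE APPROXIMATION UNDER THE $N$-STAGE CONTRACTION ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This article determines how badly successive approximation can behave in Denardo's [3] $N$-stage contraction model. In that model each policy operator is monotone, and its $N$th power has modulus at most $c<1$. The operator itself has modulus at most 1 or, in an extension noted in [3, §5], at most some finite $m$. Let $A$ be the maximization operator and $f$ the optimal return. Theorem 4(e) of [3] shows that $N$ applications of $A$ reduce the distance to $f$ by the factor $c$, provided the initial function lies below $f$. We ask what remains without this proviso.

Two sharp answers are obtained for large $N$. First, convergence is governed by the number $m^N$, and the critical value is 2 for every $c$. If $m^N<2$, the iterates converge geometrically from every start. For each $M>2$ and all large $N$, there is a problem with $m^N=M$ in which they fail to converge to $f$ even pointwise. It has countably many points and at most two decisions at each, and the $N$th power of every policy operator is *constant*.

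Second, for $c\le 1/e$ we find the limit of the worst-case rate as $N\to\infty$ with $m^N$ fixed. Under Denardo's main assumption, $m=1$, the worst reduction factor per $N$ stages tends to
$$e^{-1/e}=0.6922\ldots,$$
however small $c$ may be. We also show that nonconvergence occurs for $N=3$, $m=2$, $c=0$, and that neither $N$ nor $m$ can be lowered in this statement when maxima are attained. The exact rate for $c>1/e$ is not determined.

Earlier treatments avoid these phenomena. Bertsekas and Shreve [2, Chap. 4] require every product of $N$ policy operators to contract, which makes $A^N$ a contraction; see [1] for the later theory. Sargent and Stachurski [7] allow weaker assumptions but start from functions satisfying $v\le Av$. For finite Markov decision problems, the rescaling of Hoffman and Veinott [9] recovers the asymptotic factor $c$ from every start; our examples are nonlinear. The closest example known to us is Denardo's own, in which no power of $A$ is a contraction, although the error is eventually halved at each step.

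Some ingredients are borrowed. Taking a maximum of shifted iterates is a familiar device of nonlinear Perron–Frobenius theory; see Gaubert and Gunawardena [4]. Lemma 1(b) is a linear form of the bounded invertibility property of Mironchenko, Kawan and Glück [6]. Kawan [5] notes that a related property does not force uniform convergence of a monotone iteration, but no policies are involved there. Failure of successive approximation in the absence of contraction is classical; see Strauch [8].

The main theorem is stated in §2. Its upper bounds are proved in §3 and its lower bounds in §§4 and 5. Small $N$ is treated in §6, and three examples follow in §7. Elementary facts about the rate function are collected in the Appendix.

**2. A modulus assumption.** We use the notation of [3]. Each point $x$ of a set $\Omega$ has a nonempty decision set $D_x$, and a policy $\delta$ is any selection of decisions $\delta_x\in D_x$. The space $V$ of bounded real functions on $\Omega$ carries the supremum metric $\rho$ and the pointwise order. Numbers also denote constant functions. Given a return $h$, put
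$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v).$$
These operators are assumed to map $V$ into $V$. The *modulus* of an operator is its Lipschitz constant for $\rho$. Let $N$ be a positive integer, $0\le c<1$ and $m\ge1$.

MODULUS ASSUMPTION. *For every policy $\delta$, the operator $H_\delta$ is monotone and has modulus at most $m$, and $H_\delta^N$ has modulus at most $c$.*

Such a problem is said to be of *type* $(N,c,m)$. Each $H_\delta$ has a unique fixed point $v_\delta$, to which its iterates converge, and $f=\sup_\delta v_\delta$. The operator $A$ is monotone and has modulus at most $m$. We constantly use the following fact: if $B$ is monotone with modulus at most $b$, and $u\le w+a$ with $a\ge0$, then $Bu\le Bw+ba$.

Write $[k]_a=1+a+\cdots+a^{k-1}$, with $[0]_a=0$, and let $C=[N]_m/(1-c)$. The *defect* of $u\in V$ is
$$\operatorname{def}(u)=\min\{\epsilon\ge0: u\le Au+\epsilon\}.$$
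The first lemma is essentially contained in [3]. We prove it because the case $m>1$ is only indicated there.

LEMMA 1. *In a problem of type $(N,c,m)$:*

(a) *if $u\le H_\delta u+\epsilon$ with $\epsilon\ge0$, then $w=H_\delta^Nu$ satisfies $u\le w+[N]_m\epsilon$ and $w\le H_\delta w+c\epsilon$;*

(b) *$u\le f+C\operatorname{def}(u)$ for every $u\in V$;*

(c) *$f\in V$, $Af=f$, and $A^N(f-a)\ge f-ca$ for $a\ge0$.*

*Proof.* We have $H_\delta^ku\le H_\delta^{k+1}u+m^k\epsilon$, and for $k=N$ the factor $m^N$ may be replaced by $c$. This gives (a). Repeating (a) gives $u\le v_\delta+C\epsilon$. A suitable $\delta$ exists whenever $\epsilon>\operatorname{def}(u)$, and (b) follows.

Choose $b\ge0$ with $A^N0\le b$. Then $H_\delta^N(b/(1-c))\le b/(1-c)$, so $v_\delta\le b/(1-c)$ for every $\delta$, and $f\in V$. Since $Af\ge H_\delta v_\delta=v_\delta$, we have $Af\ge f$. Thus $Af$ has defect zero, and (b) gives $Af\le f$. Finally, $A^N(f-a)\ge H_\delta^N(v_\delta-a)\ge v_\delta-ca$ for every $\delta$. ∎

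The worst reduction factor per $N$ stages is
$$\Lambda(N,c,m)=\sup\ \limsup_{n\to\infty}\rho(A^nv,f)^{N/n},$$
where the supremum is over all problems of type $(N,c,m)$ and all $v\in V$. For $M\ge1$ and $\tau>0$, define
$$\theta_M(\tau)=\frac{M-1}{1-M^{-\tau}}\quad(M>1),\qquad \theta_1(\tau)=\frac1\tau,\qquad \kappa(M)=\inf_{\tau>0}\theta_M(\tau)^{1/\tau}.$$
The Appendix shows that $\kappa(1)=e^{-1/e}$, that $\kappa(M)<1$ for $M<2$, and that $\kappa(M)=1$ for $M\ge2$.

THEOREM 1.

(a) *If $m^N<2$, then $\Lambda(N,c,m)<1$ for every $c<1$.*

(b) *Let $M>2$. For all sufficiently large $N$ there is a problem of type $(N,0,M^{1/N})$ with a point $\omega$ at which $(A^n0)(\omega)\ge f(\omega)+1$ for every $n\ge1$.*

(c) *If $M\ge1$ and $0\le c\le1/e$, then*
$$\lim_{N\to\infty}\Lambda(N,c,M^{1/N})=\kappa(M).$$

*The problems giving* (b) *and the lower bound in* (c) *have countably many points and at most two decisions at each.*

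A problem of type $(N,0,m)$ is also of type $(N,c,m)$, so (b) applies to every $c$. The proof is postponed until the end of §5.

**3. A decreasing defect.** The distance to $f$ need not decrease under $A$. We follow instead the quantity
$$\Gamma(v)=\inf\{\operatorname{def}(u):u\in V,\ u\ge v\}.$$

THEOREM 2. *Consider a problem of type $(N,c,m)$. Let $M=m^N$, let $\ell$ be a positive integer, and put $\theta=\min\{1,\max\{c,\theta_M(\ell/N)\}\}$. Then for all $v\in V$ and $n\ge N$,*
$$-Mc^{\lfloor n/N\rfloor}\rho(v,f)\ \le\ A^nv-f\ \le\ C\theta^{\lfloor n/\ell\rfloor}\operatorname{def}(v).$$
*In particular, the iterates are bounded and $\Lambda(N,c,m)\le\theta^{N/\ell}$.*

*Proof.* The left inequality follows from Lemma 1(c). By Lemma 1(b), $A^nv\le f+C\Gamma(A^nv)$. Since $\max\{u,Au\}$ has defect at most $\operatorname{def}(u)$, we have $\Gamma(Av)\le\Gamma(v)$. For the right inequality it therefore suffices to prove
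$$\Gamma(A^\ell v)\le\max\{c,\theta_M(\ell/N)\}\,\Gamma(v).\tag{1}$$

Let $u\ge v$ and $\epsilon>\operatorname{def}(u)$. Choose $\delta$ with $u\le H_\delta u+\epsilon$, and let $w=H_\delta^Nu$. Put
$$b_0=[N]_m\epsilon,\qquad \epsilon'=m^\ell b_0/[\ell]_m,\qquad b_{t+1}=mb_t-\epsilon'.$$
Then $\epsilon'=\theta_M(\ell/N)\epsilon$ by (A1) of the Appendix. Also $b_\ell=0$, and backward recursion shows that $b_t\ge0$ for $t\le\ell$. Define
$$u'=\max\{w,\ Au-b_1,\ \ldots,\ A^\ell u-b_\ell\}.$$
By Lemma 1(a), $u'\ge w\ge u-b_0$ and $Au'\ge w-c\epsilon$. For $0\le t<\ell$,
$$Au'\ge A(A^tu-b_t)\ge A^{t+1}u-mb_t=(A^{t+1}u-b_{t+1})-\epsilon'.$$
Hence $\operatorname{def}(u')\le\max\{c\epsilon,\epsilon'\}$. Since $u'\ge A^\ell v$, this proves (1).

The two inequalities give $\Lambda\le\max\{c,\theta^{N/\ell}\}$. If $\theta<1$, then $\ell>N$ because $\theta_M(\tau)\ge1/\tau$. Thus $\theta^{N/\ell}\ge\theta\ge c$ in every case. ∎

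**4. A family of slow problems.** Fix $m\ge1$, $0<r\le1$ and positive integers $j$ and $g$. Put $\mu=m^j$ and $L=j+3$.

It is convenient to work with *costs* $y=-v$. Each decision is described by a *rule* $\varphi(y)$, meaning that $h(x,d,v)=-\varphi(-v)$. Thus $A$ selects the cheapest rule at each point.

The points consist of a *spine* $z_0,z_1,\ldots$, a point $\omega$, and a finite set called *guard $T$* for each integer $T\ge1$.

Let $\eta_T=r^T/g$. A *bank* of guard $T$ with *input* $x$ is a set of points, called *gates*, one for each *height*
$$\alpha=0,\ \eta_T,\ 2\eta_T,\ \ldots,\ \lceil\mu/\eta_T\rceil\eta_T.$$
The gate of height $\alpha$ has the rules
$$\text{pass: }\ y(x),\qquad\qquad\text{block: }\ \alpha+y(z_T),$$
except that the lowest gate can only block and the highest can only pass. All points other than gates have a single decision.

Guard $T$ consists of $T$ disjoint *links*. For $1\le s\le T$, its $s$th link has three parts:

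- a bank $P^T_{s-1}$ with input $z_{s-1}$;
- points $a_1,\ldots,a_j$, where $a_1$ has the rule $m\max\{y(x):x\in P^T_{s-1}\}$ and $a_i$ has the rule $m\,y(a_{i-1})$ for $i>1$;
- a bank $Q^T_s$ with input $a_j$.

The rule at $z_0$ is the constant 1. For $T\ge1$ the rule at $z_T$ is
$$\min\{r^T,\ \max\{0,\ X_T(y),\ Y_T(y)\}\},\tag{2}$$
where
$$X_T(y)=\sup\{y(x):x\in Q^{T'}_T\text{ for some }T'\ge T\},$$
$$Y_T(y)=\max\{y(x)-\operatorname{height}(x):x\text{ is a gate of guard }T\}.$$
Finally, the rule at $\omega$ is $\inf_s\,(y(z_s)-r^s)$. No rule depends on $y(\omega)$.

Every rule is monotone and has modulus at most $m$. All heights are at most $\mu+1$, so the operators map $V$ into $V$.

The cost at $z_0$ travels along the spine, one link every $L$ stages. Under $A$, a gate can pass until this cost arrives and block afterward, so that $Y_T$ gives $z_T$ no early warning. A policy, however, must have in each bank a blocking gate directly below a passing gate. Such pairs close feedback loops through $z_T$. Lemmas 2 and 3 establish the two effects.

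LEMMA 2. *For every $n\ge1$, $(A^n0)(\omega)\ge r^{\lceil n/L\rceil}$.*

*Proof.* Let $y^n=-A^n0$. Away from $\omega$ these costs are nonnegative. They are at most 1 on the spine and on the banks $P^T_s$, and at most $m^i$ at each $a_i$. Hence the cost of the highest gate of a bank is at most $\mu$, and so never exceeds its height.

Give $z_s$ the *depth* $sL$. In the $s$th link of any guard, give the first bank depth $(s-1)L+1$, the point $a_i$ depth $(s-1)L+1+i$, and the second bank depth $sL-1$. We show by induction on $n$ that $y^n$ vanishes at all points of depth at least $n$. This is clear for $n=0$.

Let $n\ge1$, and consider a point of depth at least $n$. If it is a point $a_i$, or a gate able to pass, it has a rule that reads only points of depth at least $n-1$ and gives zero. The lowest gate of a bank in guard $T$ copies $z_T$, which is deeper, so its cost is zero too.

Suppose the point is $z_T$. Then $X_T(y^{n-1})=0$. Also $Y_T(y^{n-1})\le0$. This is evident for $n=1$. For $n\ge2$, a gate of guard $T$ that is able to block has cost at most $\alpha+y^{n-2}(z_T)=\alpha$ at time $n-1$, and the highest gates were treated above. Hence $y^n(z_T)=0$, completing the induction.

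For $s=\lceil n/L\rceil$ we now have $y^{n-1}(z_s)=0$, and so $y^n(\omega)\le-r^s$. ∎

**5. Termination under every policy.** Put $\zeta=(\mu+1)/g$.

LEMMA 3. *Let $K$ be a positive integer. Suppose that*
$$\frac{\mu}{r}-1\ge\zeta\qquad\text{and}\qquad\frac{(\mu/r)^n}{[n]_\mu}\ge\frac1{[K]_\mu}+\zeta\quad\text{for all }n\ge1.\tag{3}$$
*Then $H_\delta^N$ is constant for every policy $\delta$ and every $N\ge4g+(K+1)L$. Moreover, $f(\omega)=0$.*

*Proof.* Fix a policy $\delta$ and an integer $T\ge1$. Write $R=r^T$ and $\eta=R/g$. For $v\in V$, let $y^n=-H_\delta^nv$. Say that a real number $\xi$ is *secured by time $k$* if
$$y^n(z_T)\ge\min\{\xi,R\}\qquad\text{for all }n\ge k\text{ and all }v\in V.$$
Zero is secured by time 1. Once $R$ is secured, so is every number. We shall show that $R$ is secured by time $4g+1+KL$.

The *level* of a bank is the least height at which $\delta$ passes. In guard $T$ each level is a positive multiple of $\eta$, and the gate just below it blocks. Let $p_s$ and $q_s$ be the levels of $P^T_s$ and $Q^T_s$, and put $p_T=0$.

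We claim that if $\xi$ is secured by time $k$ and $1\le s\le T$, then
$$\min\{r^s,\ q_s-\eta+\xi\}-p_s\quad\text{is secured by time }k+4,\tag{4}$$
$$\mu(p_{s-1}-\eta+\xi)-q_s\quad\text{is secured by time }k+L.\tag{5}$$
In checking these we may assume $\xi<R$.

For (4), the gate of height $q_s-\eta$ in $Q^T_s$ has cost at least $q_s-\eta+\xi$ from time $k+1$ on. Through $X_s$, the cost of $z_s$ is at least $\min\{r^s,q_s-\eta+\xi\}$ from time $k+2$ on. This proves (4) for $s=T$. For $s<T$, the gate of height $p_s$ in $P^T_s$ copies that cost in one stage, and $Y_T$ delivers it to $z_T$, less $p_s$, in another.

For (5), the gate of height $p_{s-1}-\eta$ in $P^T_{s-1}$ has cost at least $p_{s-1}-\eta+\xi$ from time $k+1$ on. The points $a_1,\ldots,a_j$ multiply this bound by $\mu$ in $j$ stages. The gate of height $q_s$ in $Q^T_s$ copies it, and $Y_T$ delivers it to $z_T$, less $q_s$. This takes $j+3=L$ stages in all.

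Call $s\in\{0,\ldots,T\}$ a *break* if $s=0$ or $q_s\ge p_s+2\eta$. For every break $s$, the number $r^s-p_s$ is secured by time $4g+1$. For $s=0$, it is secured by time 3 through the gate of height $p_0$ in $P^T_0$. For any other break, induction with (4) secures $\min\{i\eta,\ r^s-p_s\}$ by time $4i+1$, and we take $i=g$.

Now let $s$ be the last break, and put $\xi_0=\max\{0,r^s-p_s\}$. This number is secured by time $4g+1$. If $\xi_0\ge R$, as happens when $s=T$, our aim is reached. So assume $\xi_0<R$, and let $n=T-s\ge1$. Define
$$x_t=p_t+\xi_0\quad(s\le t\le T),\qquad \epsilon=\max_{s<t\le T}(\mu x_{t-1}-x_t).$$
Then $x_s\ge r^s=r^{-n}R$ and $\xi_0=x_T\ge\mu^nx_s-[n]_\mu\epsilon$. Consequently
$$\epsilon\ge\frac{(\mu/r)^n}{[n]_\mu}(R-\xi_0)+\frac{(\mu/r)^n-1}{[n]_\mu}\,\xi_0.$$
Since $(\mu/r)^n-1\ge(\mu/r-1)[n]_\mu$, condition (3) gives
$$\epsilon-\zeta R\ge(R-\xi_0)/[K]_\mu.\tag{6}$$

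Choose $t$ attaining the maximum that defines $\epsilon$. It is not a break, so $q_t\le p_t+\eta$. Also $(\mu+1)\eta=\zeta R$. By (5) at the index $t$, whenever $\xi_0+b$ is secured,
$$\xi_0+\mu b+(\epsilon-\zeta R)$$
is secured $L$ stages later. Start with $b=0$ and repeat $K$ times. This secures $\xi_0+[K]_\mu(\epsilon-\zeta R)$, which is at least $R$ by (6).

The time $4g+1+KL$ does not depend on $T$. From that time on, (2) therefore gives $y^n(z_T)=r^T$ for every $T$ and every $v$. One stage later the cost of $\omega$ is zero, and the costs in the banks $P^T_s$ are independent of $v$. After $j+1$ further stages all remaining costs are independent of $v$. The total number of stages is $4g+(K+1)L$. ∎

*Proof of Theorem 1.* For (a), note that $\theta_M(\tau)\to M-1<1$ as $\tau\to\infty$, and apply Theorem 2 with $\ell$ large.

The upper bound in (c) is immediate for $M\ge2$, since $\Lambda\le1$. For $M<2$, let $\tau^*$ be the minimizer in (A3) and take $\ell=\lfloor\tau^*N\rfloor$. Then $\theta_M(\ell/N)\ge\theta_M(\tau^*)\ge1/e\ge c$. Theorem 2 bounds $\Lambda$ by $\theta_M(\ell/N)^{N/\ell}$, which tends to $\kappa(M)$.

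The two lower bounds are proved together. For (b) let $\lambda=1$, and for (c) fix any $\lambda$ with $0<\lambda<\kappa(M)$. In both cases
$$M/\lambda>1,\qquad\inf_{\tau>0}\theta_M(\tau)\lambda^{-\tau}>1.\tag{7}$$
Indeed, in case (b) we have $\theta_M(\tau)\ge M-1>1$. In case (c) the expression under the infimum is at least 2 for $\tau\le\frac12$, and at least $(\kappa(M)/\lambda)^{1/2}$ for $\tau\ge\frac12$.

For large $N$, use the problem of §4 with
$$m=M^{1/N},\quad j=\lfloor N^{1/2}\rfloor,\quad g=\lfloor N^{3/4}\rfloor,\quad K=\left\lfloor\frac{N-4g}{L}\right\rfloor-1,\quad r=\lambda^{1/K}.$$
Then $4g+(K+1)L\le N$. Put $\sigma=jK/N\le1$, so that $\mu^K=M^\sigma$. As $N\to\infty$,
$$\sigma\to1,\qquad KL/N\to1,\qquad K\zeta\to0,\qquad [K]_\mu\zeta\le MK\zeta\to0.$$

The first part of (3) holds for large $N$, because $K(\mu/r-1)\ge\ln(M^\sigma/\lambda)$, which has a positive limit. By (A1), the second part reads
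$$\theta_{M^\sigma}(n/K)\,\lambda^{-n/K}\ge1+[K]_\mu\zeta\qquad(n\ge1).$$
This holds for large $N$ by (7) and (A4).

Lemma 3 now shows that the problem has type $(N,0,M^{1/N})$ and that $f(\omega)=0$. By Lemma 2,
$$(A^n0)(\omega)-f(\omega)\ge\lambda^{\lceil n/L\rceil/K}\qquad(n\ge1).\tag{8}$$
For $\lambda=1$ this is (b). Otherwise it gives $\Lambda(N,c,M^{1/N})\ge\lambda^{N/(KL)}$, which tends to $\lambda$. Letting $\lambda$ increase to $\kappa(M)$ completes (c). ∎

For $c>1/e$, parts (a) and (b) still locate the threshold, but we have only bounds on the rate. With $m=1$, for instance, the construction and the choice $\ell=\lceil N/c\rceil$ give
$$e^{-1/e}\le\liminf_{N\to\infty}\Lambda(N,c,1)\le\limsup_{N\to\infty}\Lambda(N,c,1)\le c^{\,c}.$$

**6. Two and three stages.** For small $N$ a different sufficient condition is useful. Example 1 will show that it is exact when $N=3$ and $c=0$.

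THEOREM 3. *Consider a problem of type $(N,c,m)$ in which the supremum defining $Av$ is always attained. If $N\ge2$ and $m^{N-2}+c<2$, then $\rho(A^nv,f)\to0$ for every $v\in V$. In particular, this holds for $N=2$ and every finite $m$.*

*Proof.* Replacing $h(x,d,v)$ by $h(x,d,v+f)-f(x)$, we may assume $f=0$. By monotonicity and the left inequality in Theorem 2, it suffices to treat $v\ge0$.

The functions $w_t=\sup_{n\ge t}A^nv$ are bounded and nonnegative, decrease with $t$, and satisfy $w_t\le Aw_{t-1}$. Choose policies $\gamma^t$ with $H_{\gamma^t}w_{t-1}\ge w_t$. Suppose that $R=\lim_t\sup_xw_t(x)$ is positive. Choose $S>R$ with
$$cS<(2-m^{N-2})R,\tag{9}$$
and discard initial terms so that $w_0\le S$.

Call a number $q$ *admissible* if there are an index $s$ and a policy $\gamma$ with
$$H_\gamma S\ge w_s,\qquad H_\gamma0\ge w_s-q.$$
The policy $\gamma^1$ shows that $mS$ is admissible. Since $H_\gamma0\le0$, the infimum $q^*$ of the admissible numbers is at least $R$.

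Take $0<\eta<R/m$ and an admissible $q<q^*+\eta$, with its $s$ and $\gamma$. Choose numbers $q/m=b_s>b_{s+1}>\cdots>b_T=0$ whose successive differences are at most $\eta$, and put
$$u=\max_{s\le t\le T}(w_t-b_t).$$
Then $u\ge w_T\ge0$. At each point select a maximizing index $t$. Let $\delta$ use the decision of $\gamma$ there if $t=s$, and that of $\gamma^t$ otherwise. Then $H_\delta S\ge u$.

At a point with index $s$, we have $H_\delta u\ge w_s-q$. At a point with index $t>s$, we have $H_\delta u\ge w_t-mb_{t-1}$. Thus $H_\delta u\ge u-\epsilon$, where $\epsilon=(m-1)q/m+\eta$. It follows that
$$H_\delta^{N-1}S\ge H_\delta^{N-2}u\ge u-[N-2]_m\epsilon.\tag{10}$$

Call $x$ *flat* if $w_s(x)<w_T(x)+\eta$. The index $t$ of a flat point has $b_t<\eta$, so $t>s$ and $b_{t-1}<2\eta$. Since $u\ge w_{t-1}-b_{t-1}$, inequality (10) gives
$$(H_\delta^NS)(x)\ge w_T(x)-m(2\eta+[N-2]_m\epsilon).$$
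Also $H_\delta0\le0$, whence $H_\delta0\ge H_\delta^N0\ge H_\delta^NS-cS$.

Use $\delta$ at flat points and $\gamma$ elsewhere. This policy, with the index $T$, shows that
$$\max\{q-\eta,\ \ (m^{N-2}-1)q+cS+m(2+[N-2]_m)\eta\}$$
is admissible. The first entry is less than $q^*$, so the second is at least $q^*$. Letting $\eta\to0$ gives $(2-m^{N-2})q^*\le cS$, contrary to (9). ∎

**7. Examples.** Write $\langle t\rangle_a^b=\max\{a,\min\{t,b\}\}$.

*Example 1* (Nonconvergence with Three Stages). Let $\Omega=\{0,1,2,\ldots\}\cup\{\omega\}$. Let $\underline v$ and $\overline v$ be the infimum and supremum of $v$ over the integer points. Every integer point has a decision *stop*, with return 0. Every $i\ge1$ also has a decision *go*, and $\omega$ has a single decision:
$$h(i,\text{go},v)=\big\langle\min\{2v(i-1)-1,\ 2\underline v+1\}\big\rangle_{-1}^{1},\qquad h(\omega,\cdot\,,v)=\big\langle\min\{\overline v,\ \underline v+1\}\big\rangle_0^1.$$

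If $\delta$ always stops, then $H_\delta^2v=0$. Otherwise let $i$ be the first point at which it goes. Then $(H_\delta v)(i-1)=0$ and $(H_\delta^2v)(i)=-1$. Hence $H_\delta^3v$ equals $-1$ where $\delta$ goes and 0 elsewhere. The problem therefore has type $(3,0,2)$, and $f=0$.

By induction, however, $(A^n1)(i)$ equals 1 for $i\ge n$ and 0 for $i<n$. So $(A^n1)(\omega)=1$ for every $n$. By Theorem 3, no problem with attained maxima behaves this way if it has type $(3,0,m)$ with $m<2$, or type $(2,c,m)$ with any $m$.

*Example 2* (One Point). Let $\Omega$ be a single point, with decisions $a\ge0$ and return $\langle v-a\rangle_0^{(N-1)a}$. This variant of the example in [3, §5] has type $(N,0,1)$, and $Av=(1-1/N)v$ for $v\ge0$. Its factor per $N$ stages tends to $1/e=0.367\ldots$. It shows that Denardo's estimate fails above $f$, but falls well short of the worst case $e^{-1/e}$.

*Example 3* (Finite Problems). If $\Omega$ is finite, successive approximation converges for every $m$. Indeed, $\sup_{n\ge t}A^nv$ decreases uniformly to a function of defect zero, which lies below $f$ by Lemma 1(b), and Theorem 2 supplies the bound from below.

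Finiteness nevertheless gives no better uniform estimate. In §4 retain only $\omega$, the points $z_0,\ldots,z_{T_0}$ and the first $T_0$ guards. Lemma 3 is unaffected, and Lemma 2 and (8) hold for $1\le n\le T_0L$. Every policy has nonnegative limiting costs, and the policy that passes wherever possible has limiting costs at most $\mu$. Thus $\rho(0,f)\le\mu$.

Fix $M\ge1$ and $0<\lambda'<\kappa(M)$, and apply this truncation with $\lambda'<\lambda<\kappa(M)$. For all large $N$, it follows that no estimate
$$\rho(A^nv,f)\le B\,(\lambda')^{n/N}\rho(v,f)$$
holds for all finite problems of type $(N,0,M^{1/N})$ with $B$ independent of the problem. When $M=1$, these problems use only maxima, minima and the addition of constants.

**Appendix.** The facts about $\theta_M$ and $\kappa$ used above follow from the formula
$$\theta_M(\tau)=\int_0^1M^x\,dx\Big/\int_0^\tau M^{-x}\,dx\qquad(M\ge1).$$

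(A1) For $a\ge1$ and positive integers $k,n$, summing the geometric series gives
$$a^n[k]_a/[n]_a=\theta_{a^k}(n/k).$$

(A2) The function $\theta_M$ is continuous and decreasing, is at least $1/\tau$, and tends to $M-1$ as $\tau\to\infty$. Also $\theta_M(\tau)^{1/\tau}$ tends to $\infty$ as $\tau\to0$ and to 1 as $\tau\to\infty$. Hence $\kappa(M)=1$ for $M\ge2$, while $\kappa(M)<1$ for $M<2$. Moreover,
$$\kappa(M)\ge\kappa(1)=\min_{\tau>0}\tau^{-1/\tau}=e^{-1/e}.$$

(A3) For $M<2$, (A2) shows that the infimum defining $\kappa(M)$ is attained at some $\tau^*>1$. Differentiating $\tau^{-1}\ln\theta_M(\tau)$ there gives
$$\ln\theta_M(\tau^*)=-\tau^*M^{-\tau^*}\Big/\int_0^{\tau^*}M^{-x}\,dx\ \ge\ -1.$$

(A4) For $0<\sigma\le1$, a change of variable gives
$$\theta_{M^\sigma}(\tau)=\frac{\int_0^\sigma M^x\,dx}{\int_0^{\sigma\tau}M^{-x}\,dx}\ \ge\ \frac{\int_0^\sigma M^x\,dx}{\int_0^1M^x\,dx}\ \theta_M(\tau).$$
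The last fraction does not depend on $\tau$ and tends to 1 as $\sigma\to1$.
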